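# The oracle-efficient rate of smoothed online learning with Lipschitz losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the Rademacher complexity of a real- or vector-valued class grows like $n^\alpha$. We show that a proper learner making one optimization call per round has regret $O(T^\alpha\sigma^{-\alpha(1-\alpha)})$ against $\sigma$-smooth adversaries, for arbitrary Lipschitz losses. For pseudo-dimension $d$ this improves $\tilde O(\sqrt{dT/\sigma})$ to $O(\sqrt{dT}\,\sigma^{-1/4})$. We also show that no learner making polynomially many calls has better exponents, and we determine the optimal exponents when smoothness is measured by a Rényi divergence of any order greater than one.

## 1 Introduction

In smoothed online learning an adversary chooses the distribution of each input, but its density relative to a known base measure may not exceed $1/\sigma$ [13, 6]. For a class of VC- or pseudo-dimension $d$, regret $\tilde O(\sqrt{dT\ln(1/\sigma)})$ over $T$ rounds is then possible, by running exponential weights on a cover of the class [6, 5, 2]. Such covers are exponentially large, so one asks what can be achieved when the class is accessible only through an oracle for empirical risk minimization. Haghtalab, Han, Shetty and Yang [5] proved the following.

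**Theorem 1 ([5]).** *Against $\sigma$-smooth adversaries there are algorithms, making at most two oracle calls per round, with expected regret*

*(i) $\tilde O(\sqrt{dT}\,\sigma^{-1/4})$ for binary classification with a class of VC-dimension $d$;*

*(ii) $\tilde O(\sqrt{dT}\,\sigma^{-1/2})$ for a convex Lipschitz loss and a $[-1,1]$-valued class of pseudo-dimension $d$.*

This leaves two questions. The first is whether real-valued prediction is really harder than classification. The proof of (i) uses the fact that an input together with a binary label is still $\sigma/2$-smooth, and this fails for real labels. The algorithm in (ii) is also improper and needs convexity. The proper algorithm of Block, Dagan, Golowich and Rakhlin [2] for general Lipschitz losses has a bound of order $T^{2/3}$ in the horizon.

The second question is which power of $1/\sigma$ is necessary. The lower bound in [5] applies to running time $o(\sqrt{d/\sigma})$, and the one in [2] has a similar restriction. Neither covers general polynomial-time learners.

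We answer both questions. Let the class take values in $\mathbb R^K$, and let its Rademacher complexity on $n$ points be at most $\rho n^\alpha$, where $1/2\le\alpha<1$. For all $1$-Lipschitz losses, convex or not, we give a proper algorithm with one oracle call per round and

$$
\mathbb E\,\mathrm{Reg}_T\le 3\sqrt2\,\rho\,T^\alpha\sigma^{-\alpha(1-\alpha)}. \tag{1}
$$

With $\alpha=1/2$ this is the rate in (i), without logarithmic factors. For every $\alpha$ we prove a matching lower bound, up to a factor $T^{\varepsilon}$. It holds for the absolute loss, against improper learners who may solve polynomially many weighted risk minimization problems for that loss.

The same arguments apply to unbounded densities. Block and Polyanskiy [3] considered adversaries whose distributions have bounded Rényi divergence of order $\lambda$ from the base measure. They showed that the statistical rate for VC-classes remains $\tilde O(\sqrt T)$, but their oracle-efficient bounds have a larger exponent for every finite $\lambda$. For $\alpha=1/2$ we find that the optimal oracle-efficient exponent of $T$ is

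$$
\frac12\quad\text{if }\lambda\ge2,\qquad\qquad \frac{\lambda}{3\lambda-2}\quad\text{if }1<\lambda<2 .
$$

The results are stated in Section 2 and illustrated in Section 3. The proofs occupy Sections 4 and 5.

The algorithm follows the perturbed leader [8]. Perturbation by a Poisson number of randomly labelled points was introduced in [5], so what is new in the upper bound is the analysis. We use the expected perturbed optimum as a potential, as in [12, 1]. The adversary's loss is eliminated by a one-step contraction lemma of Maurer [9], which extends an argument of Meir and Zhang [10]. What remains is the influence of one additional point, and we bound its integral over any set by the Rademacher complexity of the class on that set.

The lower bound hides a chain of increasingly good hypotheses from the oracle, an idea due to Hazan and Koren [7]. It uses a simulation argument familiar from parallel optimization [11].

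We assume throughout that the base measure can be sampled. Recent work dispenses with this assumption. Buzaglo and Hazan [4] treat binary classification with iid inputs, and Voitovych, Block, Rakhlin and Shetty [18] obtain $\tilde O(d\sqrt{T/\sigma})$ for smooth inputs with binary or convex Lipschitz losses.

## 2 The regret bound and its optimality

Let $(\mathcal X,\mu)$ be a probability space, $\mathcal Y\subset\mathbb R^K$ a bounded set, and $\mathcal F$ a class of functions $f:\mathcal X\to\mathcal Y$. A *loss* is a function $\ell:\mathcal Y\to\mathbb R$ which is $1$-Lipschitz for the Euclidean norm $\|\cdot\|$. We assume that optima over $\mathcal F$ are attained and can be selected measurably. This holds for finite classes and for the classes in Section 5.

In round $t$ the adversary, knowing the past, chooses the law of a pair $(x_t,\ell_t)$ consisting of an input and a loss. The learner draws $f_t\in\mathcal F$, independently of this pair given the past, and then the pair is revealed. The regret is

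$$
\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(f_t(x_t))-\min_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t)).
$$

Let $w_t$ be the conditional density of $x_t$ with respect to $\mu$, given the past. For $\sigma\in(0,1]$ and $\lambda\in(1,\infty]$ we call the adversary *$(\lambda,\sigma)$-smooth* if in every round

$$
\int w_t^\lambda\,d\mu\le\sigma^{1-\lambda}\quad(\lambda<\infty),\qquad\qquad w_t\le1/\sigma\quad(\lambda=\infty).
$$

This says that the Rényi divergence of order $\lambda$ is at most $\ln(1/\sigma)$. The case $\lambda=\infty$ is the usual $\sigma$-smoothness, and it implies all the others. The loss may depend on the input in any way.

The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent vectors, uniformly distributed on $\{-1,1\}^K$. The Rademacher complexity of $\mathcal F$ is

$$
R(n)=\sup_{z_1,\dots,z_n\in\mathcal X}\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\langle\xi_i,f(z_i)\rangle .
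$$

**The algorithm** has one parameter $m>0$. In each round it draws, afresh and independently, a Poisson variable $N$ of mean $m$, points $z_1,\dots,z_N\sim\mu$ and vectors $\xi_1,\dots,\xi_N$. It plays

$$
f_t\in\arg\min_{f\in\mathcal F}\ \sum_{s<t}\ell_s(f(x_s))-\sqrt2\sum_{i=1}^N\langle\xi_i,f(z_i)\rangle. \tag{2}
$$

This is one call to an oracle which minimizes observed losses plus linear terms. An oracle for such objectives is also used in Theorem 1 (ii).

With the same random variables we define, for measurable $A\subseteq\mathcal X$,

$$
\mathcal R_m(A)=\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^N1_A(z_i)\langle\xi_i,f(z_i)\rangle .
$$

**Theorem 2.** *Against any adversary whose inputs have conditional densities $w_t$, the algorithm (2) satisfies*

$$
\mathbb E\,\mathrm{Reg}_T\le\sqrt2\,\mathcal R_m(\mathcal X)+\frac{2\sqrt2}{m}\sum_{t=1}^T\mathbb E\int_0^\infty\mathcal R_m(\{w_t>\tau\})\,d\tau .
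$$

To express the resulting rates, let $\alpha\in[1/2,1)$ and put

$$
\theta=\min\Big\{1-\alpha,\ 1-\frac1\lambda\Big\},\qquad \Gamma=\big(T\sigma^{-\theta}\big)^{\alpha/(\alpha+\theta)}. \tag{3}
$$

For $\lambda\ge1/\alpha$ we have $\Gamma=T^\alpha\sigma^{-\alpha(1-\alpha)}$. For every $\lambda$ we have $\Gamma\le T$ exactly when $T\ge\sigma^{-\alpha}$, so this is the range of interest.

**Corollary 3.** *Suppose that $R(n)\le\rho n^\alpha$ for all $n$, and let $m=\Gamma^{1/\alpha}$. If $\lambda\ne1/\alpha$, then against every $(\lambda,\sigma)$-smooth adversary*

$$
\mathbb E\,\mathrm{Reg}_T\le C\rho\,\Gamma ,
$$

*where $C$ depends only on $\alpha$ and $\lambda$. For $\lambda=\infty$ one can take $C=3\sqrt2$. For $\lambda=1/\alpha$ the bound holds with an additional factor $\ln(eT)$.*

In the range of interest $m\le T^2$, so the input to the oracle has polynomial expected size.

For the converse we take $K=1$, $\mathcal Y=[-1,1]$, a finite set $\mathcal X$, and the absolute loss with labels $y_t\in\{-1,1\}$:

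$$
\ell_t(\hat y)=|\hat y-y_t|=1-y_t\hat y .
$$

Risk minimization for this loss, with arbitrary real weights, is linear optimization over $\mathcal F\subset\mathbb R^{\mathcal X}$, and so is (2). Accordingly, an *oracle for $\mathcal F$* is a map which assigns to each $g\in\mathbb R^{\mathcal X}$ some maximizer of $\langle g,f\rangle$ over $\mathcal F$, given by its complete table of values.

A *$Q$-query learner* knows $\mathcal X$, $\mu$ and all parameters, but has access to $\mathcal F$ only through at most $Q$ oracle calls in total. It may randomize, and its computation is otherwise unlimited. It may also be improper: it sees $x_t$, makes further calls if it wishes, and then predicts any $\hat y_t\in[-1,1]$.

**Theorem 4.** *Let $\alpha\in[1/2,1)$, $\lambda\in(1,\infty]$ and $\varepsilon>0$. There is $c>0$ such that for all $\sigma\le1/2$ and $T\ge\sigma^{-\alpha}$ there is a finite set $\mathcal X$, with uniform measure $\mu$, having the following property. For every $Q\ge1$ and every $Q$-query learner there are a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ with $R(n)\le n^\alpha$ for all $n$, an oracle for $\mathcal F$, and a $(\lambda,\sigma)$-smooth adversary such that*

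$$
\mathbb E\,\mathrm{Reg}_T\ge\frac{c\,T^{-\varepsilon}\,\Gamma}{\sqrt{\ln(2QT)}} .
$$

Thus even $\exp(T^{o(1)})$ calls do not improve the exponents which (2) attains with one call per round. The theorem concerns the oracle for the loss being played. It makes no claim about learners who can also optimize other, nonlinear objectives.

## 3 Examples of classes and adversaries

### 3.1 Regression

A $[-1,1]$-valued class of pseudo-dimension $d$ has $R(n)\le C\sqrt{dn}$ (see [17], Sections 2.6 and 2.14). Inequality (1) gives

$$
\mathbb E\,\mathrm{Reg}_T=O\big(\sqrt{dT}\,\sigma^{-1/4}\big).
$$

This covers nonconvex losses such as the ramp loss and the truncated absolute loss.

If instead the empirical $L_2$-entropy at scale $\delta$ is $O(\delta^{-\beta})$ on every sample, with $\beta>2$, then the truncated entropy integral gives $R(n)=O(n^{1-1/\beta})$. The regret is then $O(T^{1-1/\beta}\sigma^{-(\beta-1)/\beta^2})$.

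### 3.2 Cost-sensitive classification

Let $\mathcal G$ be a finite class of maps $\mathcal X\to\{1,\dots,K\}$, and let the adversary assign costs in $[0,1]$ to the labels in each round. Identify the labels with the standard basis vectors of $\mathbb R^K$. Every assignment of costs is $1$-Lipschitz on this set.

For fixed $f$ the variables $\langle\xi_i,f(z_i)\rangle$ are independent signs, so $R(n)\le\sqrt{2n\ln|\mathcal G|}$. By (1),

$$
\mathbb E\,\mathrm{Reg}_T\le6\sqrt{T\ln|\mathcal G|}\;\sigma^{-1/4},
$$

regardless of the number of labels.

### 3.3 Inputs with Gaussian noise

Suppose that the adversary picks a point in the Euclidean unit ball, and that $x_t$ is this point plus $\mathcal N(0,\eta^2I)$ noise. Relative to $\mu=\mathcal N(0,\eta^2I)$ the densities are unbounded. The Rényi divergence of order $3$, however, is at most $3/(2\eta^2)$. If $R(n)\le\rho\sqrt n$, Corollary 3 gives

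$$
\mathbb E\,\mathrm{Reg}_T\le C\rho\,e^{3/(8\eta^2)}\sqrt T
$$

in every dimension.

## 4 Proof of the regret bound

The first lemma is Maurer's ([9], Lemma 7 and its proof). We include the short argument.

**Lemma 5.** *Let $H,\psi:\mathcal F\to\mathbb R$ and $\phi:\mathcal F\to\mathbb R^K$ be bounded, with $|\psi(f)-\psi(f')|\le\|\phi(f)-\phi(f')\|$ for all $f,f'$. Then*

$$
\sup(H+\psi)+\sup(H-\psi)\le2\,\mathbb E\sup\big(H+\sqrt2\langle\xi,\phi\rangle\big).
$$

**Proof.** Szarek's form of the Khintchine inequality [16] states that $\|v\|\le\sqrt2\,\mathbb E|\langle\xi,v\rangle|$. For any $f,f'$ we therefore have

$$
\begin{aligned}
H(f)+\psi(f)+H(f')-\psi(f')
&\le\mathbb E\Big[H(f)+H(f')+\sqrt2\,|\langle\xi,\phi(f)-\phi(f')\rangle|\Big]\\
&\le\mathbb E\Big[\sup\big(H+\sqrt2\langle\xi,\phi\rangle\big)+\sup\big(H-\sqrt2\langle\xi,\phi\rangle\big)\Big].
\end{aligned}
$$

The last two suprema have the same expectation, because $\xi$ is symmetric. ∎

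Write $Y_i(f)=\sqrt2\langle\xi_i,f(z_i)\rangle$ and $Z=\sum_{i\le N}Y_i$. For bounded $G:\mathcal F\to\mathbb R$ and $x\in\mathcal X$ define

$$
\Phi(G)=\mathbb E\sup(G+Z),\qquad
B_G(x)=\mathbb E\sup_{f}\Big(G(f)+Z(f)+\sqrt2\langle\xi,f(x)\rangle\Big)-\Phi(G).
$$

So $B_G(x)$ is the expected effect of one more randomly labelled point at $x$. It is nonnegative by Jensen's inequality. The next lemma limits how much of this effect can be concentrated on a small set, whatever $G$ may be.

**Lemma 6.** *For every bounded $G$ and measurable $A\subseteq\mathcal X$,*

$$
m\int_AB_G\,d\mu\le\sqrt2\,\mathcal R_m(A).
$$

**Proof.** Let

$$
\Delta=\sum_{i=1}^N1_A(z_i)\big[\sup(G+Z)-\sup(G+Z-Y_i)\big].
$$

Given $N=n$, the $n$ summands have equal expectations. Since $n\Pr\{N=n\}=m\Pr\{N=n-1\}$, we obtain

$$
\mathbb E\Delta=m\sum_{n\ge1}\Pr\{N=n-1\}\;\mathbb E\,1_A(z_n)\Big[\sup\Big(G+\sum_{i\le n}Y_i\Big)-\sup\Big(G+\sum_{i<n}Y_i\Big)\Big]=m\int_AB_G\,d\mu .
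$$

This is an instance of the Mecke formula for Poisson processes.

Now let $\hat f$ maximize $G+Z$. Then $\sup(G+Z-Y_i)\ge\sup(G+Z)-Y_i(\hat f)$ for each $i$, and hence

$$
\Delta\le\sum_{i=1}^N1_A(z_i)Y_i(\hat f)\le\sup_f\sum_{i=1}^N1_A(z_i)Y_i(f).
$$

The right side has expectation $\sqrt2\,\mathcal R_m(A)$. ∎

**Proof of Theorem 2.** Adding a constant to a loss does not change the regret, so we may take the losses to be uniformly bounded. Put $\psi_t(f)=\ell_t(f(x_t))$ and $G_t=-\sum_{s\le t}\psi_s$.

Condition on the past and on $(x_t,\ell_t)$. The function $f_t$ maximizes $G_{t-1}+Z$, where $Z$ is independent of everything conditioned on. Evaluating $G_{t-1}+\psi_t+Z$ at $f_t$ shows that

$$
\mathbb E_Z\,\psi_t(f_t)\le\Phi(G_{t-1}+\psi_t)-\Phi(G_{t-1}).
$$

Since $G_t=G_{t-1}-\psi_t$, it follows that

$$
\begin{aligned}
\mathbb E_Z\,\psi_t(f_t)+\Phi(G_t)-\Phi(G_{t-1})
&\le\Phi(G_{t-1}+\psi_t)+\Phi(G_{t-1}-\psi_t)-2\Phi(G_{t-1})\\
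&\le2B_{G_{t-1}}(x_t).
\end{aligned} \tag{4}
$$

The second inequality is Lemma 5 with $H=G_{t-1}+Z$ and $\phi(f)=f(x_t)$, averaged over $Z$.

The bound in (4) no longer involves $\ell_t$. Both $G_{t-1}$ and $w_t$ are determined by the past, so Lemma 6 gives

$$
\mathbb E\big[B_{G_{t-1}}(x_t)\mid\text{past}\big]
=\int_0^\infty\!\!\int_{\{w_t>\tau\}}B_{G_{t-1}}\,d\mu\,d\tau
\le\frac{\sqrt2}m\int_0^\infty\mathcal R_m(\{w_t>\tau\})\,d\tau .
$$

Sum (4) over $t$ and take expectations. The potentials telescope. We have $\Phi(G_0)=\sqrt2\,\mathcal R_m(\mathcal X)$, and since $Z$ is centered, $\Phi(G_T)\ge\sup G_T=-\min_f\sum_t\psi_t(f)$. This gives the assertion. ∎

**Proof of Corollary 3.** The number $N_A$ of points $z_i$ in $A$ has mean $\nu=m\mu(A)$. Conditioning on the points gives

$$
\mathcal R_m(A)\le\rho\,\mathbb EN_A^\alpha\le\rho\min\{\nu,\nu^\alpha\},
$$

by $N_A^\alpha\le N_A$ and Jensen's inequality.

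Fix a round, and put $M=m\sigma$ and $\nu(u)=m\mu\{w_t>u/\sigma\}$. We will show that

$$
I:=\int_0^\infty\min\{\nu(u),\nu(u)^\alpha\}\,du\le C'M^{1-\theta}. \tag{5}
$$

After the substitution $\tau=u/\sigma$, Theorem 2 then bounds the regret by $\sqrt2\rho\,(m^\alpha+2C'TM^{-\theta})$. This equals $\sqrt2(1+2C')\rho\,\Gamma$, because $m^\alpha=TM^{-\theta}=\Gamma$.

If $\lambda=\infty$, then $\nu$ vanishes for $u\ge1$ and has integral $M$. Jensen's inequality gives (5) with $C'=1$.

If $\lambda<\infty$, Markov's inequality gives $\nu(u)\le M\min\{u^{-1},u^{-\lambda}\}$. For $\lambda\alpha>1$ we bound the integrand by $\nu^\alpha$ and split at $u=1$, to get

$$
I\le M^\alpha\Big(\frac1{1-\alpha}+\frac1{\lambda\alpha-1}\Big).
$$

For $\lambda\alpha<1$ we bound it by $(Mu^{-\lambda})^\alpha$ below $u=M^{1/\lambda}$ and by $Mu^{-\lambda}$ above, to get

$$
I\le M^{1/\lambda}\Big(\frac1{1-\lambda\alpha}+\frac1{\lambda-1}\Big).
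$$

For $\lambda\alpha=1$ we use $(M/u)^\alpha$ on $(0,1]$, $M^\alpha/u$ on $[1,M^\alpha]$ and $Mu^{-\lambda}$ on $[M^\alpha,\infty)$. Here $M=T\sigma^\alpha\le T$, so

$$
I\le M^\alpha\Big(\frac1{1-\alpha}+\ln T+\frac1{\lambda-1}\Big).\qquad∎
$$

## 5 A matching lower bound

We construct random classes $\mathcal H_0,\mathcal H_1,\dots$, where the members of $\mathcal H_s$ fit the labels in the first $s$ cells of a hidden sequence. Elsewhere they can vary within a sum of balls supported on nested random sets. The radii behave like the digits of a counter: in each step one radius decreases, and all deeper balls are replaced by full-sized balls on a new random subset. The new subset is so sparse that, for a query chosen without knowledge of it, the decrease outweighs the replacement. The oracle then has no reason to return a function from a later class.

### 5.1 The construction

Fix integers $b\ge2$ and $L\ge1$, and a real number $k\ge1$. Put

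$$
q=1/\alpha\in(1,2],\qquad S=b^L,\qquad \kappa=b+\lceil4(4Lb)^q\rceil,\qquad D=\kappa^L,\qquad r=6L\sqrt k .
$$

Each $x\in[D]=\{1,\dots,D\}$ receives an address $a(x)\in\{0,\dots,\kappa-1\}^L$ and a label $y(x)\in\{-1,1\}$. All addresses and labels are independent and uniform.

A *stage* is an integer $s\in\{0,\dots,S-1\}$. Its digits in base $b$ are $s_1,\dots,s_L$, the most significant first. For $0\le j\le L$ define

$$
V_{s,j}=\{x:\ a_i(x)=s_i\text{ for all }i\le j\},\qquad U_s=\bigcup_{\tilde s<s}V_{\tilde s,L}.
$$

The cells $V_{s,L}$ are disjoint, and $V_{s,0}=[D]$. On $\mathbb R^D$ consider the norm

$$
\|v\|_{(s)}=\sum_{j=0}^{L-1}r\,(2b-s_{j+1})\,\|v1_{V_{s,j}}\|_q ,
$$

whose coefficients lie between $br$ and $2br$. Let

$$
\mathcal H_s=\Big\{y1_{U_s}+u:\ \ u=0\text{ on }U_s,\ \ \|u\|_\infty\le1,\ \ \langle v,u\rangle\le\|v\|_{(s)}\text{ for all }v\Big\}.
$$

Each $\mathcal H_s$ is a compact convex subset of $[-1,1]^D$. We put $\mathcal H=\bigcup_s\mathcal H_s$ and $h_s(g)=\max_{f\in\mathcal H_s}\langle g,f\rangle$.

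If the relative interiors of two compact convex sets meet, then the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained ([14], Corollary 16.4.1). Therefore

$$
h_s(g)=\langle g,y1_{U_s}\rangle+\min_{v\in\mathbb R^D}\Big\{\|(g-v)1_{U_s^c}\|_1+\|v\|_{(s)}\Big\}. \tag{6}
$$

Next we bound the Rademacher complexity of $\mathcal H$, for any realization of the addresses and labels. Given $z_1,\dots,z_n\in[D]$, let $g=\sum_i\xi_ie_{z_i}$. This vector has at most $n$ nonzero coordinates, so $\mathbb E\|g\|_q\le n^{\alpha-1/2}\,\mathbb E\|g\|_2\le n^\alpha$. With the maximal inequality for finite classes we get

$$
\mathbb E\sup_{f\in\mathcal H}\langle g,f\rangle
\le\mathbb E\max_s\langle g,y1_{U_s}\rangle+2bLr\,\mathbb E\|g\|_q
\le\sqrt{2n\ln S}+2bLr\,n^\alpha\le\Lambda n^\alpha, \tag{7}
$$

where $\Lambda=3bLr=18bL^2\sqrt k$.

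### 5.2 Later stages are hidden

Let $\Sigma_s$ be the sigma-field generated by $y1_{U_s}$ and by the sets $V_{\tilde s,j}$ with $\tilde s\le s$ and $0\le j\le L$. It increases with $s$ and determines $\mathcal H_0,\dots,\mathcal H_s$.

This sigma-field records a fixed function of $(a(x),y(x))$ for each $x$ separately. Conditionally on $\Sigma_s$ these pairs are therefore still independent. The labels outside $U_s$ are still uniform and independent of all addresses.

**Lemma 7.** *If $s<s'$ and $g$ is $\Sigma_s$-measurable, then*

$$
\Pr\{h_{s'}(g)>h_s(g)\mid\Sigma_s\}\le2e^{-k}.
$$

**Proof.** We condition on $\Sigma_s$ throughout and fix a minimizer $v$ in (6). Let $j$ be the number of leading digits shared by $s$ and $s'$, so that $s'_{j+1}>s_{j+1}$. Put

$$
W=V_{s,j}=V_{s',j},\qquad W'=V_{s',j+1},\qquad \omega=\|v1_W\|_q .
$$

Both $W'$ and $U_{s'}\setminus U_s$ are subsets of $W$.

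Any $f=y1_{U_{s'}}+u\in\mathcal H_{s'}$ satisfies

$$
\begin{aligned}
\langle g,f\rangle&=\langle g,y1_{U_s}\rangle+\langle g-v,f1_{U_s^c}\rangle+\langle v,y1_{U_{s'}\setminus U_s}\rangle+\langle v,u\rangle\\
&\le\langle g,y1_{U_s}\rangle+\|(g-v)1_{U_s^c}\|_1+\langle v,y1_{U_{s'}\setminus U_s}\rangle+\|v\|_{(s')} .
\end{aligned}
$$

Compare the sums defining $\|v\|_{(s')}$ and $\|v\|_{(s)}$. The terms of index below $j$ coincide. The term of index $j$ is smaller for $s'$ by at least $r\omega$. The remaining terms for $s'$ involve only subsets of $W'$, and those for $s$ are nonnegative. Hence

$$
h_{s'}(g)-h_s(g)\le\langle v,y1_{U_{s'}\setminus U_s}\rangle+2bLr\,\|v1_{W'}\|_q-r\omega. \tag{8}
$$

If $\omega=0$ the right side vanishes, so assume $\omega>0$. We show that each of the first two terms exceeds $r\omega/2$ with probability at most $e^{-k}$.

For the first term, condition also on all addresses. Since $\|v1_W\|_2\le\omega$ and $r/2\ge\sqrt{2k}$, the claim follows from Hoeffding's inequality.

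For the second term we use the optimality of $v$ to show that it is flat on $W$. Take $x\in W$ with $v(x)\ne0$ and decrease $|v(x)|$. The $\ell_1$-term in (6) grows at rate at most $1$. No term of $\|v\|_{(s)}$ grows, and the term of index $j$ decreases at initial rate at least $br(|v(x)|/\omega)^{q-1}$. This rate therefore cannot exceed $1$. As $q/(q-1)\ge2$, the numbers $c_x=(|v(x)|/\omega)^q$ satisfy

$$
\sum_{x\in W}c_x=1,\qquad 0\le c_x\le\delta:=(br)^{-2}.
$$

For $x\in W$ the sigma-field $\Sigma_s$ determines whether $a_{j+1}(x)\le s_{j+1}$. If so, then $x\notin W'$. If not, then $x$ belongs to no set $V_{\tilde s,i}$ with $\tilde s\le s$ and $i>j$, so $a_{j+1}(x)$ is conditionally uniform on $\{s_{j+1}+1,\dots,\kappa-1\}$. The events $\{x\in W'\}$ are thus independent, each of probability at most $1/(\kappa-b)$. Using $e^z\le1+2z$ on $[0,1]$, we find

$$
\mathbb E\exp\Big(\frac1\delta\sum_{x\in W'}c_x\Big)\le\exp\Big(\frac2{\delta(\kappa-b)}\Big).
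$$

By Markov's inequality, with probability at least $1-e^{-k}$,

$$
\sum_{x\in W'}c_x\le\frac2{\kappa-b}+k\delta\le\frac12(4Lb)^{-q}+\frac1{36L^2b^2}\le(4Lb)^{-q}.
$$

On this event $\|v1_{W'}\|_q\le\omega/(4Lb)$, so the second term in (8) is at most $r\omega/2$. ∎

### 5.3 The adversary

**Proposition 8.** *Let $p\in(0,1]$ satisfy $pT\ge S$. Put $J=\lceil pT/(S-1)\rceil$ and $\mathcal X=[J]\times[D]$, with uniform measure $\mu$. Let $k=2\ln(10^4QT^2)$. For every $Q$-query learner there are a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ with $R(n)\le n^\alpha$, an oracle and an adversary such that*

$$
w_t\le D,\qquad \|w_t\|_{L_\lambda(\mu)}\le1+pD^{1-1/\lambda},\qquad
\mathbb E\,\mathrm{Reg}_T\ge\frac{(pT)^\alpha S^{1-\alpha}}{252\,bL^2\sqrt k}.
$$

**Proof.** We choose the class at random and bound the average regret. The complexity and density bounds will hold for every realization, so some realization has all the stated properties.

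*The class.* Place an independent copy of the construction on each block $\{i\}\times[D]$. Let $\mathcal F$ be the product of the $J$ copies of $\mathcal H$, multiplied by $\gamma=J^{\alpha-1}/\Lambda\le1$. If a sample of size $n$ has $n_i$ points in block $i$, then by (7) and concavity its Rademacher average is at most

$$
\gamma\Lambda\sum_in_i^\alpha\le\gamma\Lambda J^{1-\alpha}n^\alpha=n^\alpha .
$$

*The oracle.* A query is answered separately on each block. If $g$ is its restriction to a block, the oracle takes the smallest $s$ maximizing $h_s(g)$. It returns $\gamma$ times the maximizer of least Euclidean norm in $\mathcal H_s$.

*The adversary.* Each block has a counter, initially $0$. In every round the adversary selects a block uniformly and tosses a coin with success probability $p$. Let $s$ be the counter of that block.

- If the coin succeeds, $s<S-1$ and $V_{s,L}\neq\emptyset$, the round is *active*. The input is the smallest $x\in V_{s,L}$ in that block, and the label is $y(x)$.
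- Otherwise the input is uniform on the block, and the label is a fresh random sign.

If the coin succeeds and $s<S-1$, the counter is increased at the end of the round, whether or not the cell was empty. The counters therefore do not depend on the addresses and labels.

Given the past, the law of the input is $(1-p)\mu+pP$, where $P$ gives mass $1/J$ to each block. The density of $P$ is at most $D$, so its $L_\lambda$-norm is at most $D^{1-1/\lambda}$. This proves both bounds on $w_t$.

*The comparator.* The regret equals $\max_f\sum_ty_tf(x_t)-\sum_ty_t\hat y_t$. Let $f^*\in\mathcal F$ be equal to $\gamma y1_{U_{S-1}}$ on each block. Then $y_tf^*(x_t)$ equals $\gamma$ in active rounds and has mean zero in the others.

The counter of a block is increased $\min\{S-1,X\}$ times, where $X$ is binomial with mean $\nu=pT/J\le S-1$. We have

$$
\min\{S-1,X\}\ge X-\frac{X^2}{4(S-1)},\qquad \mathbb EX^2\le\nu+\nu^2\le2(S-1)\nu .
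$$

The expected number of increases is thus at least $\nu/2$ per block. Each cell is nonempty with probability $1-(1-1/D)^D\ge1/2$, independently of the counters. Since $J\le3pT/S$, we conclude that

$$
\mathbb E\sum_ty_tf^*(x_t)\ge\frac{\gamma pT}4\ge\frac{(pT)^\alpha S^{1-\alpha}}{7\Lambda}. \tag{9}
$$

*The learner.* Consider a simulated game with the same randomness, in which the oracle uses on each block only the stages up to the current counter of that block. We stop the learner's queries after the $Q$-th if necessary.

Fix the coins of the learner and all the random choices of the adversary, so that only the addresses and the labels $y(x)$ remain random. For a given round let $\Sigma$ be generated by the sigma-fields $\Sigma_s$ of all blocks, each taken at its current counter. By induction, everything the simulated learner sees or does in this round before the label is revealed is $\Sigma$-measurable. Indeed, the restricted oracle and the input are $\Sigma$-measurable, and a label revealed at stage $s$ is $\Sigma_{s+1}$-measurable.

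In an active round the input lies outside $U_s$, so its label is uniform given $\Sigma$. In the other rounds the label is a fresh sign. Averaging over all the randomness, we get $\mathbb E\sum_ty_t\hat y_t=0$ in the simulated game.

The true oracle answers a simulated query in the same way unless $h_{s'}(g)>h_s(g)$ on some block, where $s$ is its counter and $s'>s$. The blocks are independent, so Lemma 7 applies to each query, block and later stage. The two games therefore coincide except with probability at most $2QJSe^{-k}\le6QTe^{-k}$. In the true game it follows that

$$
\mathbb E\sum_ty_t\hat y_t\le12QT^2e^{-k}=12\cdot10^{-4}e^{-k/2}\le\frac1{800\sqrt k}. \tag{10}
$$

Since $pT\ge S$ and $S/b\ge2^{L-1}\ge L^2/3$, the right side of (9) is at least $1/(378\sqrt k)$. Subtracting (10) from (9) thus loses at most a factor of two. Finally $14\Lambda=252\,bL^2\sqrt k$. ∎

**Proof of Theorem 4.** Constants in this proof depend only on $\alpha,\lambda,\varepsilon$. Let $L=\lceil1/\varepsilon\rceil$ and $C_L=(66L^2)^L$. For any $b\ge2$ we have $\kappa\le66L^2b^q$, and hence $D\le C_LS^{1/\alpha}$. With $c_0=1-2^{-\theta}$ put

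$$
S_0=\begin{cases}(C_L\sigma)^{-\alpha}&\text{if }\lambda\ge1/\alpha,\\ c_0\Gamma/C_L&\text{if }\lambda<1/\alpha.\end{cases}
$$

In both cases $S_0\le T$, because $T\ge\sigma^{-\alpha}$.

Suppose first that $S_0\ge2^L$, and take $b=\lfloor S_0^{1/L}\rfloor$. Then $2\le b\le T^\varepsilon$ and $2^{-L}S_0\le S\le S_0$.

If $\lambda\ge1/\alpha$, choose $p=1$. The adversary of Proposition 8 has $w_t\le D\le1/\sigma$, so it is $(\lambda,\sigma)$-smooth. Moreover $(pT)^\alpha S^{1-\alpha}\ge c\,T^\alpha\sigma^{-\alpha(1-\alpha)}=c\,\Gamma$.

If $\lambda<1/\alpha$, choose $p=S/T$. Now $\theta=1-1/\lambda$ and $\Gamma^{1+\theta/\alpha}=T\sigma^{-\theta}$, so

$$
\|w_t\|_{L_\lambda(\mu)}\le1+\frac{C_LS^{1+\theta/\alpha}}T\le1+c_0\sigma^{-\theta}\le\sigma^{-\theta},
$$

where the last step uses $\sigma\le1/2$. This is $(\lambda,\sigma)$-smoothness. Moreover $(pT)^\alpha S^{1-\alpha}=S\ge c\,\Gamma$.

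In both cases Proposition 8 gives the assertion, since $b\le T^\varepsilon$ and $k\le C\ln(2QT)$.

If $S_0<2^L$, then $\Gamma\le CT^\alpha$, and a statistical example suffices. Take $\mathcal X=[T]$ and $\mathcal F=\{-T^{\alpha-1},T^{\alpha-1}\}^{\mathcal X}$, with uniform inputs and fresh random labels. Then $R(n)\le T^{\alpha-1}\min\{n,\sqrt{nT}\}\le n^\alpha$. Every learner has $\mathbb E\sum_ty_t\hat y_t=0$. On average at least $T/e$ points appear exactly once, so the expected regret is at least $T^\alpha/e$. ∎

The excess of this lower bound over $T^\alpha$ is caused by the restricted access to the class. Each $\mathcal H_s$ is convex and lies in an $\ell_{1/(1-\alpha)}$-ball of radius $2bLr$. A learner who knows $\mathcal F$ can run mirror descent on each $\mathcal H_s$ [15] and combine the $S$ predictions by exponential weights. Its regret on a block visited $n_i$ times is $O(\gamma\Lambda n_i^\alpha)$, and its total regret is $O(T^\alpha)$.
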